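\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks]{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\NOR}{\operatorname{NOR}}
\newcommand{\spn}{\operatorname{span}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Predicting the weighted Hegselmann-Krause model]{The Hegselmann-Krause model with weights written in binary is PSPACE-hard to predict in three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{91D30, 68Q17, 93A14}
\keywords{Hegselmann-Krause model, weighted agents, consensus, PSPACE}

\begin{abstract}
We study the standard Hegselmann-Krause model when the initial opinions are listed with multiplicities in binary. In dimension three, it is PSPACE-hard to decide whether two given agents end up in the same cluster. In a higher but fixed dimension, it is PSPACE-hard to decide whether consensus is reached. On the line, the number of changes of the communication graph can be exponential in the number of distinct opinions.
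\end{abstract}
\maketitle

\section{Introduction}

The Hegselmann-Krause model \cite{HK02}, or HK-model, describes $n$ agents who listen only to those with whom they nearly agree. At time $t=0,1,\dots$, agent $i$ holds an opinion $\x_t(i)\in\R^d$. Its \emph{neighbours} are the agents, itself included, within Euclidean distance $1$, and this relation defines the \emph{communication graph} $G_t$. In each step, all agents move to the mean of their neighbours. Agents who share an opinion never separate, so they can be treated as one agent whose \emph{weight} is their number, as in \cite{BHT09}. A configuration with $k$ distinct opinions then has weights $m_1,\dots,m_k$ with sum $n$, and evolves by
\begin{equation}\label{eq:HK}
\x_{t+1}(i)=\frac{\sum_{j\in\mathcal N_t(i)}m_j\x_t(j)}{\sum_{j\in\mathcal N_t(i)}m_j},
\end{equation}
where $\mathcal N_t(i)$ is the set of neighbours of $i$. Only ratios of weights matter, so we may use rational weights and clear denominators afterwards.

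Every such system \emph{freezes}: after finitely many steps, no agent moves. The time this takes was bounded by $n^{O(n)}$ in \cite{C11} and by a polynomial in \cite{BBCN13}. Martinsson \cite{M16} used an energy argument to obtain $O(n^4)$ in every dimension. On the line, the upper bound is $O(n^3)$ \cite{BBCN13,MT13}. Ye and Goel \cite{YG26} recently matched it, improving the quadratic example of Wedin and Hegarty \cite{WH15}.

These bounds make the outcome computable in time polynomial in the population $n$. But the weights take only $O(k\log n)$ bits to write down, and in terms of such an input, simulation takes exponential time. One may hope to do much better. Opinions can merge only $k-1$ times, and the dynamics is linear while the graph is constant. Moreover, the examples in \cite{WH15,YG26} spend their slow phase waiting for at most $O(k)$ changes of the graph. It is thus natural to ask whether the number of changes is always polynomial in $k$ and $\log n$, and whether the outcome can be found without stepping through the evolution.

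We show that the first hope fails, and that the second fails unless $\mathrm{P}=\mathrm{PSPACE}$.

\begin{theorem}\label{thm:hard}
Let the input be a list of rational opinions in $\R^d$ with positive integer weights, all written in binary.
\begin{enumerate}
\item[(a)] For every fixed $d\geq3$, it is PSPACE-hard to decide whether two given agents have the same opinion when the system freezes.
\item[(b)] There is an absolute constant $d_0$ such that, for every fixed $d\geq d_0$, it is PSPACE-hard to decide whether all agents have the same opinion when the system freezes.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:line}
For every sufficiently large $\ell$, there is a configuration on the line with $6\ell+5$ distinct opinions and $n=2^{O(\ell\log\ell)}$ whose communication graph takes at least $2^\ell$ different values.
\end{theorem}

The binary encoding is essential, since both problems in Theorem \ref{thm:hard} can be solved in polynomial time if the weights are unary. We do not settle whether they are hard for $d\leq2$, or whether they belong to PSPACE.

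Complicated behaviour is known for broader models. Influence systems can simulate Turing machines \cite{C15}, and agents with different confidence radii need not converge \cite{ET26}. Our theorems concern the unmodified model. Their closest relatives are results on other systems with a decreasing energy: exponential transients \cite{GO81} and space-bounded computation \cite{O96} in symmetric threshold networks, and the corresponding results for the $k$-means method \cite{V11,RW16}. Driving a computation by a counter with geometrically decreasing weights is an idea from \cite{O96}. The proof of Theorem \ref{thm:line} uses the heavy ends of \cite{WH15} and the three-agent cells of \cite{YG26}. In \cite{YG26} each cell closes once, whereas here the cells reopen one another.

\section{Proof of Theorem \ref{thm:hard}}

We reduce from the PSPACE-complete problem \cite{SM73} of deciding whether a quantified Boolean formula
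\[
\Phi=Q_1x_1\cdots Q_\ell x_\ell\,\varphi(x_1,\dots,x_\ell)
\]
is true. The formula is turned first into a program of logic gates, then into a planar threshold network, and finally into opinions.

A \emph{signal} is a function from $\mathbb Z$, whose elements we call \emph{ticks}, to $\{0,1\}$. A \emph{program} is a finite list of signals. The first one, $\mathrm{go}$, equals $1$ exactly at the ticks $\tau\geq0$. Each later one is of one of three kinds.
\begin{itemize}
\item The negation of an earlier signal, or the NOR of two earlier signals.
\item A \emph{hold gate} of two earlier signals $f,g$. It equals $\neg f(\tau)$ if $f(\tau)=g(\tau)$, and otherwise keeps its value from tick $\tau-1$.
\item A \emph{latch} $A$. It has an earlier \emph{reset signal} $R$, a \emph{set signal} $S$ anywhere in the list, an integer \emph{delay} $\Delta\geq1$ and an internal signal $B$, and it obeys
\begin{equation}\label{eq:latch}
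\begin{aligned}
B(\tau)&=\neg R(\tau)\wedge\big(A(\tau-1)\vee B(\tau-1)\vee B(\tau-2)\vee S(\tau-\Delta)\big),\\
A(\tau)&=\neg R(\tau)\wedge\big(A(\tau-1)\vee A(\tau-2)\vee B(\tau-1)\big).
\end{aligned}
\end{equation}
\end{itemize}
For $\tau<0$ all signals are constant, every latch has $A=B=0$, and a hold gate with unequal inputs has the value $0$. We require all set signals to vanish for $\tau<0$. The rules then determine all signals at all ticks.

\begin{proposition}\label{prop:program}
From $\Phi$ one can construct in polynomial time a program with an output signal such that the following holds whenever the delays decrease strictly along the list. If $\Phi$ is true, the output is always $0$. If $\Phi$ is false, it is $1$ at some tick $0\leq\tau\leq2^{\ell+1}(\Delta_{\max}+1)$.
\end{proposition}

\begin{proof}
We use latches $a_1,b_1,\dots,a_\ell,b_\ell$, in this order. The reset signal of both $a_j$ and $b_j$ is $R_j=\bigvee_{i<j}(a_i\wedge\neg b_i)$. Their set signals are, respectively,
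\[
\mathrm{go}\wedge\neg R_j\wedge\neg a_j\wedge\bigwedge_{i>j}b_i
\qquad\text{and}\qquad a_j\wedge\neg b_j.
\]
We claim that $a=(a_1,\dots,a_\ell)$ runs through $\{0,1\}^\ell$ in lexicographic order and then stays at $(1,\dots,1)$.

Call a latch \emph{ready} at $\tau$ if $A=B=0$ at the two preceding ticks and $S=0$ at the $\Delta$ preceding ticks. By \eqref{eq:latch}, a ready latch has the value $0$ and stays ready while $S=0$. If $S$ turns on, then in the absence of resets the value becomes $1$ exactly $\Delta+1$ ticks later and remains so.

Suppose that $a=b\neq(1,\dots,1)$ at a tick $\tau_0\geq0$, and that all latches of value $0$ are ready. This holds for $\tau_0=0$. Let $j$ be the last index with $a_j=0$. No reset is on, and the only set signal that is on belongs to $a_j$. So no value changes until $\tau_1=\tau_0+\Delta(a_j)+1$, when $a_j$ becomes $1$ and all latches of index greater than $j$ are reset. Now only the set signal of $b_j$ is on. No value changes until $\tau_2=\tau_1+\Delta(b_j)+1$, when $b_j$ becomes $1$ and the resets end. The latches of index greater than $j$ have been reset for at least two ticks. Their set signals have been off since $\tau_0$, which is longer than their delays. Hence they are ready at $\tau_2$, and the hypothesis holds again with $a$ increased by one. Once $a=b=(1,\dots,1)$, nothing changes. This proves the claim.

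Put $V_\ell=\varphi(a)$. For $j=\ell,\dots,1$, let $L_j$ be the hold gate of $\neg V_j\vee a_j$ and $\neg V_j\wedge\neg a_j$. Thus $L_j$ equals $V_j$ while $a_j=0$ and keeps its value while $a_j=1$. Let $V_{j-1}$ be $L_j\vee V_j$ if $Q_j=\exists$, and $L_j\wedge V_j$ if $Q_j=\forall$.

Whenever $a_{j+1}=\dots=a_\ell=1$, the signal $V_j$ is the truth value of the formula with its first $j$ variables fixed to $a_1,\dots,a_j$. This follows by downward induction on $j$: if $a_j=\dots=a_\ell=1$, then at the last earlier tick with $a_j=0$ the counter read $(a_1,\dots,a_{j-1},0,1,\dots,1)$. We take $\neg V_0\wedge a_1\wedge\dots\wedge a_\ell$ as the output.
\end{proof}

A \emph{network} is a finite set of \emph{sites} in $\mathbb Q^2$, any two of which are at distance exactly $1$ or at least $6/5$. The pairs at distance $1$ are its \emph{edges}. The sites must lie on vertical lines, called columns and numbered $0,1,\dots$ from the left, and every edge must join consecutive columns. Each site $i$ has a rational weight $w_i>0$, and each edge $e$ has a rational threshold $\theta_e$.

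A \emph{state} $\sigma$ assigns $0$ or $1$ to each edge. Put
\[
y_i(\sigma)=\sum_{j:\ ij\text{ is an edge}}\sigma(ij)\,w_j\,(j-i),
\qquad h_{ij}(\sigma)=\langle y_i(\sigma)-y_j(\sigma),\,j-i\rangle.
\]
The network evolves by the rule that $\sigma_{t+1}(e)=1$ if and only if $h_e(\sigma_t)>\theta_e$. Its \emph{margin} is the minimum of $|h_e(\sigma)-\theta_e|$ over all edges and states. Explicitly,
\begin{equation}\label{eq:h}
h_{ij}(\sigma)=(w_i+w_j)\sigma(ij)+\sum_{l\neq j}w_l\cos(\angle lij)\,\sigma(li)+\sum_{l\neq i}w_l\cos(\angle lji)\,\sigma(lj),
\end{equation}
where the sums run over the other edges at $i$ and at $j$.

\begin{proposition}\label{prop:network}
From $\Phi$ one can construct in polynomial time a network with positive margin, a state $\sigma_0$ and an integer $T\geq16$, written in binary, with the following properties.
\begin{enumerate}
\item[(i)] The origin $z$ is a site, and its only edge goes to $p=(-4/5,3/5)$. All sites other than $z$ have second coordinate at least $3/5$.
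\item[(ii)] If $\Phi$ is true, then $\sigma_t(pz)=0$ for all $t$. If $\Phi$ is false, then $\sigma_t(pz)=1$ for some $t\leq T$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The drawing.} We draw the program of Proposition \ref{prop:program} from left to right with \emph{wires}, which are paths made of wide steps $(4/5,\pm3/5)$ and narrow steps $(3/5,\pm4/5)$. The drawing is a concatenation of vertical slabs. Between two slabs, the wires are at different heights in $12\mathbb Z$, and any of them may end there.

A slab of the first kind has $20$ wide steps. In it, one wire moves straight up or down by $12$, or one wire forks into two such straight branches, or two such branches meet. The heights involved must be free of other wires, and all other wires zigzag. These slabs alternate with \emph{sign slabs}, in which each wire follows one of the patterns
\[
D\,U\,u\,d\,u\,d\,D\,U\qquad\text{or}\qquad D\,U\,u\,d\,d\,u\,U\,D.
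\]
Here $U,D$ are wide steps up and down, and $u,d$ are narrow ones. Any such drawing meets the geometric requirements of a network. Its degrees are at most three, and the cosine of each angle has absolute value at least $7/25$. The only acute angles are those between the two branches of a fork or meeting, and the turns between two narrow steps.

We will arrange that an edge copies its predecessor if their angle is acute, and negates it otherwise. The two patterns have three and two acute angles. So a sign slab lets us pass on each signal unchanged or negated, as we please. Forks duplicate signals, and meetings will act as NOR gates or hold gates.

Adjacent signals can then be exchanged by the usual planar crossover, see \cite{G77}. From $(f,g)$ we form $(f,f\oplus g,g)$ and then $(g,f)$. Here the exclusive or of adjacent signals is the negation of $\NOR(\NOR(f,h),\NOR(h,g))$, where $h=\NOR(f,g)$. Thus we can keep a wire for every signal, and bring copies of the inputs of each gate together, using polynomially many slabs.

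To draw a latch, we bring a copy of its reset signal to the top of the working wires and let it fork. The lower branch will carry $A$. The upper branch is a \emph{return wire}. It runs above the working wires and below the earlier return wires. When the whole program has been drawn, we go through the latches in reverse order. For each, we bring a copy of its set signal to the top, let it meet the return wire, and end both there. If the fork and the meeting are in columns $s$ and $s'$, we set
\[
\Delta=2(s'-s)-1.
\]
These delays decrease strictly, since the intervals $[s,s']$ are nested. Finally, we end all wires but the output and lead it down by wide steps below all other sites. After a translation, (i) holds.

\emph{Ordinary edges.} Direct the return wires from right to left and all other edges from left to right. The \emph{depth} $\delta(i)$ of a site is its column number, except at the interior sites of a return wire, along which it continues to increase by one per edge. Put $w_i=100^{-\delta(i)}$, except that the meeting site of a hold gate gets $100$ times this weight. The first edge of the drawing gets threshold $-10$, so that it is always on.

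Let $e$ be any other edge, directed from $i$ to $j$, apart from the edges $A,B,N$ treated below. Measure in units of $100^{1-\delta(i)}$. In \eqref{eq:h}, the edges entering $i$ have coefficients of absolute value at least $7/25$. If $i$ is the site of a hold gate, the term $w_i\sigma(e)$ has coefficient $1$. As forks and meetings are at least eight columns apart, there are at most five other terms, each at most $1/100$ in absolute value.

Set $\theta_e=7/50$ if the angle between $e$ and the entering edge is acute, and $\theta_e=-7/50$ otherwise. With one entering edge, $e$ then copies or negates it as promised. At an ordinary meeting, $e$ computes NOR. At a hold gate with inputs $f,g$, the main terms are $\sigma(e)-f-\frac7{25}g$. They are at least $0$ if $f=g=0$, or if $f\neq g$ and $\sigma(e)=1$. In all other cases they are at most $-7/25$. This is the rule of a hold gate. In no case can the small terms produce a tie.

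\emph{Latches.} Let $f$ be the fork of a latch and $g$ the site before it. Let $f,q,q'$ and $f,u,u'$ be the first sites of the lower and upper branch. Name the edges
\[
R=gf,\qquad A=fq,\qquad A'=qq',\qquad B=uf,\qquad N=u'u,
\]
and use the same letters for their states. Give $N$ the ordinary threshold, and choose the signs so that the ordinary rule would make it carry the delayed negation of the set signal. Its sum \eqref{eq:h} also contains the term $-w_fB$, which outweighs all others. So $N$ follows the ordinary rule when $B=0$, and is turned off when $B=1$.

Set $\theta_A=\frac7{50}w_u-w_{q'}$ and $\theta_B=-\frac12w_{u'}$. For some $\alpha,\alpha'\in\{7/25,1\}$,
\begin{align*}
h_A-\theta_A&=(w_f+w_q)A+\tfrac7{25}w_u\big(B-\tfrac12\big)+w_{q'}(1-A')-\alpha w_gR,\\
h_B-\theta_B&=(w_f+w_u)B+\tfrac7{25}w_qA+w_{u'}\big(\tfrac12-N\big)-\alpha'w_gR.
\end{align*}
Each of $w_g,w_f,w_q,w_{q'},w_{u'},w_u$ is at least $100$ times the next. Hence neither expression vanishes, and the next states of $A$ and $B$ are
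\begin{equation}\label{eq:AB}
\neg R\wedge(A\vee B\vee\neg A')\qquad\text{and}\qquad\neg R\wedge(A\vee B\vee\neg N).
\end{equation}

\emph{Timing.} For each edge directed to the right, and for each edge $B$, read tick $\tau$ at time $\tau+s$, where $s$ is the column of its left end. Then all ordinary gates act within one tick. At a latch, the term $\neg A'$ in \eqref{eq:AB} is $A(\tau-2)$. Since the return wire has $s'-s$ edges, the term $\neg N$ is $B(\tau-2)\vee S(\tau-\Delta)$. So \eqref{eq:AB} is exactly \eqref{eq:latch}.

Let $\sigma^-$ be the state given by the values of the signals at negative ticks. It is preserved by the rule of every edge but the first. Let $\sigma_0$ be $\sigma^-$ with the first edge turned on, and put $\sigma_t=\sigma^-$ for $t<0$. Changes spread by at most one column per step, so negative ticks are unaffected, and the network executes the program. Thus (ii) holds with $T$ equal to $2^{\ell+3}$ times the number of columns.
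\end{proof}

We now realize a network with margin $\gamma>0$ by opinions. Choose $\xi_i\in\mathbb Q^2$ such that $\langle\xi_j-\xi_i,j-i\rangle=\theta_{ij}$ for all edges. This can be done column by column, because a site has at most two edges to its left and they are not parallel. For the network above, the $\xi_i$ have polynomial bit length, as only finitely many coefficient matrices occur. Multiplying all $w_i,\theta_e,\xi_i$ by a common factor, we may assume that $w_i,\|\xi_i\|_2,\gamma\leq1$.

Identify $\R^2$ with $\R^2\times\{0\}\subset\R^3$. Choose heights $r_i\in(1/2,9/10]$ that differ by at least $1/10$ across each edge. For each site $i$, place a \emph{site agent} of weight $\epsilon w_i$ at $i+\epsilon\xi_i+\epsilon y_i(\sigma_0)$, and two \emph{anchors} of weight $1/2$ at $(i+\epsilon\xi_i,\pm r_i)$.

\begin{proposition}\label{prop:simulate}
There is an absolute constant $c>0$ with the following property. Suppose that $(t+1)\epsilon\leq c\gamma$, and that no site has had its two anchors as neighbours of each other before time $t$. Then the site agents satisfy
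\begin{equation}\label{eq:position}
\x_t(i)=i+\epsilon\xi_i+\epsilon y_i(\sigma_t)+O\big((t+1)\epsilon^2\big),
\end{equation}
with an absolute implied constant. At time $t$, each anchor is a neighbour of its own site agent and of no agent of another site. Two site agents $i,j$ are neighbours if and only if $ij$ is an edge and $\sigma_{t+1}(ij)=1$.
\end{proposition}

\begin{proof}
We use induction on $t$. By symmetry, the site agents stay in the plane. Let $c_s(i)$ be the midpoint of the anchors of $i$ at time $s$. For $s<t$,
\begin{equation}\label{eq:anchor}
c_{s+1}(i)=c_s(i)+\kappa_i\big(\x_s(i)-c_s(i)\big),\qquad\kappa_i=\frac{2\epsilon w_i}{1+2\epsilon w_i},
\end{equation}
and the height of the anchors is multiplied by $1-\kappa_i$.

The point $\x_{s+1}(i)$ is the average of $c_s(i)$, with weight $1$, and at most five site agents of weight at most $\epsilon$. Hence $\x_s(i)-c_s(i)=O(\epsilon)$ for all $s\leq t$, and \eqref{eq:anchor} gives $c_s(i)=i+\epsilon\xi_i+O(s\epsilon^2)$. In particular, each site agent is within $O(\epsilon)$ of its site. For $t\geq1$, the description of $G_{t-1}$ therefore yields
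\[
\x_t(i)=c_{t-1}(i)+\epsilon\sum_j\sigma_t(ij)\,w_j\,(j-i)+O(\epsilon^2),
\]
which proves \eqref{eq:position}. For $t=0$ it holds by construction. Thus, for every edge $ij$,
\begin{equation}\label{eq:distance}
\|\x_t(i)-\x_t(j)\|_2=1+\epsilon\big(\theta_{ij}-h_{ij}(\sigma_t)\big)+O\big((t+1)\epsilon^2\big),
\end{equation}
and the error is below $\epsilon\gamma/2$ if $c$ is small.

The heights have changed by at most $2c$. All other pairs in the statement start at a distance that differs from $1$ by an absolute constant, so their status is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}(a)]
Take the network of Proposition \ref{prop:network}, and let $\epsilon=c'\min\{\gamma,w_p\}/T$ for a small absolute constant $c'>0$. Use the heights $7/10$ in even columns and $9/10$ in odd ones, except that $r_z=1/2+2T\epsilon w_z$. Put
\[
v=(-4/5,-3/5),\qquad v'=(4/5,-3/5),\qquad\eta=\epsilon w_z/1000.
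\]
Add an agent $P$ of weight $100$ and an agent $Q$ of weight $10^4$ at
\[
P_0=\epsilon\xi_z+\big(1+\tfrac7{50}\epsilon w_p\big)v,\qquad Q_0=P_0+(1+\eta)v'.
\]
All numbers have polynomial bit length. We show that the site agent $z$ ends up with its upper anchor if and only if $\Phi$ is true.

While Proposition \ref{prop:simulate} applies, $P$ and $Q$ are isolated unless $z$ reaches $P$. Since $\langle v,p\rangle=7/25$, equation \eqref{eq:position} gives
\[
\|\x_t(z)-P_0\|_2=1+\tfrac7{25}\epsilon w_p\big(\tfrac12-\sigma_t(pz)\big)+O(T\epsilon^2)\qquad(t\leq3T).
\]
So $z$ reaches $P$ exactly when $\sigma_t(pz)$ first equals $1$. Meanwhile the height of its anchors falls by between $\frac23\epsilon w_z$ and $\frac32\epsilon w_z$ per step. Left undisturbed, they become neighbours at a time $t^*$ with $T<t^*\leq3T$. No other two anchors do so by then.

If $\Phi$ is true, then at time $t^*$ the agent $z$ and its anchors form a component of the graph that is a clique. They merge in the next step.

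Suppose that $\Phi$ is false, so that $z$ reaches $P$ at a time $t\leq T$. At time $t+1$, both $z$ and $P$ are at points of the form $P_0+s(-v+O(\epsilon))$. Here $s=1/101$ for $z$, and $s=\epsilon w_z/(100+\epsilon w_z)$ for $P$. In both cases $9\eta\leq s\leq1/100$. As $\langle-v,v'\rangle=7/25$, the squared distance to $Q_0$ is at most
\[
1+3\eta-s/2\leq1-\eta.
\]
None of $z,P,Q$ is now a neighbour of an anchor of $z$ or, by Proposition \ref{prop:network}(i), of an agent of another site. Hence these three merge, at a point with second coordinate below $-1.1$. All other agents have second coordinate above $-0.1$, and averaging among themselves preserves this. So the cluster of $z$ stays isolated forever.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}(b)]
Modify the configuration above by giving $z$ the ordinary height for its column and $Q$ the weight $100$. Call the result the \emph{machine}. Let $X\subset\R^3$ be its set of initial positions with $\epsilon$ replaced by $0$. These points are at least $7/10$ apart, and the graph joining those at distance at most $1$ is connected.

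Consider times up to $3T$. If $\Phi$ is true, every agent stays within $10^{-3}$ of its point of $X$, provided $c'$ is small. If $\Phi$ is false, then $z,P,Q$ merge by time $T+2$ into an isolated cluster at $v+v'/2+O(\epsilon)$. The other agents still stay near their points, because the proof of Proposition \ref{prop:simulate} applies to them with the edge $pz$ switched off. In both cases, the estimates above show that all distances differ from $1$ by at least $\delta=\min\{\epsilon\gamma,\epsilon w_p,\eta\}/100$.

We add heavy agents that wait, and then collect everything near $X$. Colour $X$ with a bounded number of colours so that points within distance $5$ have different colours. Add a coordinate for each colour, and let $e_x$ be the unit vector for the colour of $x$. Let $F$ consist of the points
\[
x+\tfrac9{10}e_x\quad(x\in X),\qquad\tfrac12(x+y)+\tfrac45(e_x+e_y)\quad(x,y\in X,\ 0<\|x-y\|_2\leq1).
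\]
A point of the second kind has squared distance between $0.77$ and $0.9$ from the two corresponding points of the first kind. All other distances in $F$ exceed $1.1$, and $F$ has distance at least $9/10$ from $\R^3$. Number $F$ as $f_1,\dots,f_N$ so that every point but the last is within distance $1$ of a later one.

Colour $F$ with a bounded number of new colours so that points within distance $3$ have different colours, and let $e'_r$ be a new unit vector for the colour of $f_r$. The dimension is bounded by an absolute constant $d_0$. Let $W$ be the total weight of the machine, $w_*$ its smallest weight, and $K=10^5N$. For each $r$, place two \emph{twins} of weight $K^rW$ at $f_r\pm(\frac12+\kappa T)e'_r$, and a \emph{timer} of weight $\kappa K^rW$ at $f_r$. Choose $\kappa$ so that the timers have total weight $\delta w_*/(100T)$. All numbers still have polynomial bit length.

Initially the only other neighbour of a twin is its timer, since its squared distance to any agent not belonging to $f_r$ is at least $0.77+0.25$. While this lasts, the timer stays within $2/K$ of the midpoint of its twins, each twin moves at most $\kappa$ per step, and their distance is divided by exactly $1+\kappa$. Hence it lasts until all pairs of twins become neighbours, at a common time $t^*$ with $T+2<t^*\leq2T$.

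The timers displace a machine agent by at most $\delta/(50T)$ per step, and averaging over a given graph does not increase errors. So up to time $t^*+1$ the machine has the same graph as before, and its positions are perturbed by less than $\delta/2$. At time $t^*+1$ the twins have merged into one \emph{heavy agent} near each $f_r$.

From then on, an agent with a heavy neighbour moves to within $5/K$ of its heaviest neighbour. During the next $N+2$ steps, these errors are too small to affect which points of $F$ are neighbours. Leave aside the isolated cluster, if there is one. At time $t^*+1$, every other agent except the heaviest has a heavy neighbour heavier than itself. If $j$ is the heaviest neighbour of $i$, then $i$ moves to the point of $F$ occupied by $j$, while $j$ stays or moves to a neighbouring point. Thus $j$ remains a neighbour of $i$, and the property persists.

The heaviest agent stays near $f_N$, and so does any agent that gets there. An agent gets there at most one step after all heavier heavy agents have. So within $N+2$ steps they all merge near $f_N$.

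If $\Phi$ is true, this is a consensus. If $\Phi$ is false, the point $v+v'/2$ has distance at least $1/2$ from $X$, and hence squared distance at least $1.06$ from $F$. The cluster near it stays isolated, and there is no consensus.
\end{proof}

\section{Proof of Theorem \ref{thm:line}}

We build a path containing $\ell$ cells which open and close like the digits of a binary counter. Notation from the previous section is not retained. Throughout, $\ell$ is large. Put
\[
\epsilon=\ell^{-20\ell},\qquad\eta=\frac2{2\ell^2+1},\qquad\zeta=\epsilon^3,\qquad a=1-\frac\eta2,\qquad b=1-\frac\zeta2,
\]
and
\[
w_j=\epsilon^2\ell^{-2j},\qquad s_j=w_j^2,\qquad M_j=\frac1{aw_j},\qquad\beta_j=2\Lambda s_{j+1},
\]
where $\Lambda=O(\ell)$ is a positive integer chosen below. From left to right, the $6\ell+5$ agents have the weights
\[
\frac{bM_1}\zeta,\ \frac1{bM_1},\ \Big[M_j,\ w_j,\ \frac{2(1-\beta_j)}{w_j},\ w_j,\ M_j,\ w_j\Big]_{j=1}^\ell,\ M_{\ell+1},\ \frac1{bM_{\ell+1}},\ \frac{bM_{\ell+1}}\zeta.
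\]
The second, third and fourth agents of the $j$th block form \emph{cell} $j$. Its \emph{span} is the distance between its two outer agents. The cell is \emph{closed} if its span is at most $1$, and \emph{open} otherwise.

Give an edge between agents $u,v$ the conductance $m_um_v$. The resistances of the edges between consecutive agents are then
\[
\zeta,\ b,\ [a,\ g_j,\ g_j,\ a,\ a,\ \eta]_{j=1}^\ell,\ b,\ \zeta,\qquad\text{where }g_j=\frac1{2(1-\beta_j)}.
\]
The initial gaps are these resistances multiplied by $1+\Lambda s_1$.

Call a time \emph{regular} if every gap is within $\zeta/5$ of its resistance. Each resistance is at most $1-\zeta/2$. Two consecutive ones sum to at least $1+\zeta/2$, unless they are the two inside a cell. Hence at a regular time the communication graph is the graph $\Gamma_S$ consisting of the path, its loops, and a chord across each cell in the set $S$ of closed cells. Also, both end agents move inwards, by amounts that are $O(\epsilon^{10})$ and have a positive lower bound depending only on $\ell$.

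Let $R_S\leq6\ell+4$ be the effective resistance between the ends of $\Gamma_S$. Cell $j$ contributes $1/(1-\beta_j)$ to it when open and $1/(1-\beta_j+s_j)$ when closed. Let $\x_t^S$ be the harmonic function on $\Gamma_S$ that agrees with $\x_t$ at the two ends. Its current $J_S(t)$ is the distance between the ends divided by $R_S$. A cell $j\notin S$ has span $J_S(t)/(1-\beta_j)$ in $\x_t^S$. Finally, let $Q_S$ be the averaging matrix of $\Gamma_S$, restricted to the agents other than the ends.

\begin{proposition}\label{prop:track}
Let $0\leq j\leq\ell$ and $S\subseteq\{1,\dots,j\}$. Suppose that the times $t_0,\dots,t-1$ are regular, and that at each of them the closed cells among the first $j$ are those in $S$. Then, in the maximum norm,
\begin{equation}\label{eq:track}
\x_t-\x_t^S=Q_S^{t-t_0}\big(\x_{t_0}-\x_{t_0}^S\big)+O(\ell s_{j+1}).
\end{equation}
If $t-t_0\geq\epsilon^{-5}$, then $\|\x_t-\x_t^S\|_\infty\leq C\ell s_{j+1}$. The constants are absolute.
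\end{proposition}

\begin{proof}
Let $D_u$ be the total conductance at $u$ in $\Gamma_S$, including its loop. The random walk from $u$, stopped at the ends, makes on average $D_u$ times the effective resistance from $u$ to the ends many visits to $u$, see \cite[Lemma 9.6]{LPW}. A walk started elsewhere makes no more. Thus
\begin{equation}\label{eq:green}
\sum_{r\geq0}Q_S^r(v,u)\leq(6\ell+4)D_u.
\end{equation}
Away from the ends, $D_u=O(\epsilon^{-4}\ell^{4\ell+4})$. So the expected time to reach an end is at most $\epsilon^{-9/2}$.

The error $e_r=\x_r-\x_r^S$ satisfies
\[
e_{r+1}=Q_Se_r+f_r+\big(\x_r^S-\x_{r+1}^S\big),
\]
where $f_r$ is the effect of the closed cells $i>j$. It is supported on their outer agents $u$, where $|f_r(u)|\leq2s_i/D_u$. By \eqref{eq:green}, these terms contribute $O(\ell\sum_{i>j}s_i)=O(\ell s_{j+1})$ in total. The last term is $O(\epsilon^{10})$ by the maximum principle, and contributes $O(\epsilon^{11/2})=o(s_{\ell+1})$. This proves \eqref{eq:track}.

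By Markov's inequality, the survival probability of the walk halves every $2\epsilon^{-9/2}$ steps. Hence the first term on the right of \eqref{eq:track} is $o(s_{\ell+1})$ after $\epsilon^{-5}$ steps.
\end{proof}

Fix $\Lambda=\lceil10C\ell\rceil$. For $S\subseteq\{1,\dots,j\}$, a \emph{$j$-sweep for $S$} is an interval of regular times during which the closed cells among the first $j$ are those in $S$, and $J_S$ falls from at least $1+\Lambda s_{j+1}$ to at most $1-\Lambda s_{j+1}$.

\begin{proposition}\label{prop:sweep}
For $1\leq j\leq\ell$, every $(j-1)$-sweep for $S$ contains a $j$-sweep for $S$ and a $j$-sweep for $S'=S\cup\{j\}$.
\end{proposition}

\begin{proof}
Let the sweep start at $t_0$. In $2\epsilon^{-5}$ steps, $J_S$ changes by only $O(\epsilon^5)=o(s_{\ell+1})$. Apply Proposition \ref{prop:track} with $j-1$ in place of $j$. From time $t_0+\epsilon^{-5}$ to $t_0+2\epsilon^{-5}$, cell $j$ has span at least $J_S-\Lambda s_j/5>1$, so it is open.

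From then on, Proposition \ref{prop:track} applies with $j$, up to and including the next time $t_1$ at which the cell is closed. So the span is within $\beta_j/10$ of $J_S/(1-\beta_j)$. It follows that $t_1$ occurs during the sweep, and that
\begin{equation}\label{eq:close}
1-2\beta_j\leq J_S(t_1)\leq1-\tfrac34\beta_j.
\end{equation}
Hence $[t_0+\epsilon^{-5},t_1-1]$ is a $j$-sweep for $S$.

We use an energy argument to show that the cell stays closed. Let $y_0=\x_{t_1}^S$, and obtain $y_{r+1}$ from $y_r$ by averaging over $\Gamma_{S'}$ with the ends held fixed. Put
\[
\mathcal E_S(y)=\sum_{uv\in\Gamma_S}m_um_v\big(y(u)-y(v)\big)^2,
\]
so that $\mathcal E_{S'}(y)=\mathcal E_S(y)+s_j\spn(y)^2$, where $\spn$ refers to cell $j$.

Let $A$ be the conductance matrix of $\Gamma_{S'}$, with loops, and $D$ the diagonal matrix of its row sums. Expanding the square shows that a step with displacement $q$ lowers $\mathcal E_{S'}$ by $q^\top(D+A)q$. This is at least $\frac12q^\top Dq$. Indeed, each agent has at most three other neighbours, so
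\[
q^\top\big(\tfrac12D+A\big)q\geq\tfrac32\sum_um_u^2q_u^2-\sum_{uv\in\Gamma_{S'},\,u\neq v}m_um_v|q_uq_v|\geq0.
\]
In the first step, each outer agent $u$ of cell $j$ moves by $s_j\spn(y_0)/D_u$, where $D_u\leq4$. So the energy drops by at least $s_j^2\spn(y_0)^2/4$. On the other hand, $y_0$ minimizes $\mathcal E_S$ given the ends. Therefore, for all $r\geq1$,
\[
\spn(y_r)^2\leq(1-s_j/4)\spn(y_0)^2.
\]
By \eqref{eq:close}, $\spn(y_0)\leq1+\beta_j$. As $\beta_j=O(s_j/\ell^3)$, we get $\spn(y_r)\leq1-s_j/9$.

Let $t>t_1$ lie in the sweep, and suppose that the cell is closed at the times $t_1,\dots,t-1$. Since $\x_{t_1}=y_0+O(\ell s_{j+1})$, equation \eqref{eq:track} for $S'$ gives
\[
\x_t=y_{t-t_1}+\big(\x_t^{S'}-\x_{t_1}^{S'}\big)+O(\ell s_{j+1}).
\]
The middle term decreases the span, because the ends move inwards, and the last term is $O(s_j/\ell^3)$. So the cell is closed at time $t$. By induction it is closed for the rest of the sweep.

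Finally, the ratio $J_{S'}/J_S=R_S/R_{S'}$ lies between $1+s_j/(7\ell)$ and $1+s_j$. By \eqref{eq:close}, $J_{S'}(t_1)\geq1+\Lambda s_{j+1}$. At the end of the sweep,
\[
J_{S'}\leq(1-\Lambda s_j)(1+s_j)\leq1-\Lambda s_{j+1}.
\]
So the part from $t_1$ onwards is a $j$-sweep for $S'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:line}]
We have $\x_0=\x_0^\emptyset$ and $J_\emptyset(0)=1+\Lambda s_1$. Apply \eqref{eq:track} with $j=0$. By induction, as long as $|J_\emptyset-1|\leq2\Lambda s_1$, each gap is within $O(\ell s_1)=o(\zeta)$ of its resistance, so the time is regular. Since $J_\emptyset$ decreases steadily in small steps, the evolution begins with a $0$-sweep.

By Proposition \ref{prop:sweep}, there is an $\ell$-sweep for every $S\subseteq\{1,\dots,\ell\}$. Hence all $2^\ell$ graphs $\Gamma_S$ occur. Multiplying the weights by $4(2\ell^2+1)(2\epsilon^{-3}-1)\epsilon^{-10}$ makes them integers, with sum $2^{O(\ell\log\ell)}$.
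\end{proof}

\begin{remark}
No opinions merge while this counter runs, and the graph stays connected with maximum degree three, not counting loops. So none of these restrictions suffices to bound the number of changes by a polynomial in $k$ and $\log n$.
\end{remark}

\end{document}
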